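\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Nat}{\mathbb N}
\newcommand{\E}{\mathcal E}
\newcommand{\FF}{\mathbf F}
\newcommand{\depth}{\mathit{depth}}
\newcommand{\tw}{\widehat}
\newcommand{\inc}{\mathsf{inc}}
\newcommand{\dec}{\mathsf{dec}}

\begin{document}
\title{The Strength of Contraction Checks\\ in Logic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An observer of a coinductive logic program should never wait for ever
for the next piece of its answer. Komendantskaya, Johann and Schmidt
proposed to ensure this by a guardedness check: whenever a rewriting
derivation repeats a call, the later call must be a recursive
contraction of the earlier one. Contraction is not well-founded. We ask
how long a derivation that passes the check can be.

The answer depends on whether the many-sorted signature has a
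\emph{comb}: a recursive constructor with a second argument that can be
arbitrarily deep, as in lists of numerals. Without a comb, each program
has a finite \emph{width} $k$, which counts the branches along which an
atom can grow. Guarded derivations from well-sorted atoms then have at
most linear length for $k=1$, at most quadratic length for $k=2$, and
length bounded in the Grzegorczyk class $\E^k$ for $k\ge3$. These bounds
are optimal. For $k\ge3$, checking one rewriting tree is
$\FF_k$-complete. For the same $k$, programs over lists of symbols that
have width $k$, no existential variables and only guarded well-sorted
derivations accept exactly the languages in $\E^k$.

With a comb, the check is undecidable, and every program can be
transformed, without changing whether its rewriting terminates, into one
whose most general derivations are all guarded. Thus the soundness and
decidability results originally claimed for the check fail as stated.
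\end{abstract}

\section{Introduction}\label{sec:intro}

Languages with recursive or corecursive definitions usually admit them
through a check on their recursive calls. Such a check also limits how
long an accepted program may run before it returns something, and so
limits what accepted programs can compute. Knowing these limits is part
of understanding the check.

For logic programming, Komendantskaya, Johann and Schmidt~\cite{KJS}
proposed a check based on \emph{rewriting derivations}, in which clause
heads are matched against goals and the goals are never instantiated. A
program is \emph{universally observable} if all such derivations
terminate. This is the safety half of their notion of productivity. To
establish it, they require every loop in a derivation to be
\emph{guarded} by a recursive contraction: some subterm of the earlier
call must have been replaced, in the later call, by one of its own
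leaves.

\begin{example}[A guarded inductive program]\label{ex:nat}
The clause $\mathtt{nat(s(X))}\gets\mathtt{nat(X)}$ gives the derivation
$\mathtt{nat(s(s(X)))}\to\mathtt{nat(s(X))}\to\mathtt{nat(X)}$. Each
step replaces an occurrence of $\mathtt{s(X)}$ by the leaf $\mathtt X$.
The length of a derivation is at most the depth of its first atom.
\end{example}

The contraction may occur anywhere, and the rest of the atom may grow.
This freedom is what lets the check handle stream definitions. It also
raises the question of this paper: \emph{how long can a guarded
derivation be?} It is claimed in~\cite{KJS} that such a derivation is
always finite, but no bound is given. In fact there need not be one.

\begin{example}[A guarded program that rewrites for ever]\label{ex:four}
Write $\mathtt 1$ for $\mathtt{s(0)}$. The program $P_1$ has four
clauses over lists of numerals:
\[
\begin{array}{ll}
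0.\ \mathtt{p(R,[0|T])}\gets\mathtt{p(R,T)}\qquad&
1.\ \mathtt{p(R,[1|T])}\gets\mathtt{q([0|R],R)}\\
2.\ \mathtt{q(R,[0|T])}\gets\mathtt{q(R,T)}&
3.\ \mathtt{q(R,[1|T])}\gets\mathtt{p([0|R],R)}
\end{array}
\]
It has the infinite rewriting derivation
\[
\mathtt{p([1],[1])}\to\mathtt{q([0,1],[1])}\to
\mathtt{p([0,0,1],[0,1])}\to\mathtt{p([0,0,1],[1])}\to\cdots
\]
Yet every loop in every well-sorted derivation of $P_1$ is guarded.
Consider two calls to the same predicate. If only Clause 0 or 2 is used
between them, the second argument contracts. Otherwise Clauses 1 and 3
are both used. Then the first argument of the earlier call has been
scanned, so it begins with some zeros and a $\mathtt 1$. In the later
call it begins with more zeros. At the old position of the $\mathtt 1$,
the term $\mathtt{s(0)}$ has become its own leaf $\mathtt 0$.
\end{example}

The example needs a list whose elements are themselves recursive data.
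We call such a constructor a \emph{comb}, and show that combs are the
only obstacle. Without them, the strength of the check is governed by
one number, the \emph{width} of the program. A predicate with $k$
arguments, each a numeral or a list of symbols, has width $k$. For
well-sorted start atoms of depth $n$ we obtain the following.

\begin{center}
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\hline
Width & Guarded derivations & Languages & Checking one tree\\
\hline
$0,\ 1,\ 2$ & $O(1),\ O(n),\ O(n^2)$ & & decidable\\
$k\ge3$ & bounded in $\E^k$ & $\E^k$ & $\FF_k$-complete\\
infinite & may be infinite & all r.e. & undecidable\\
\hline
\end{tabular}
\end{center}

\noindent
Here $\E^k$ is the $k$th Grzegorczyk class and $\FF_k$ the $k$th
fast-growing complexity class. Thus width 3 gives the elementary
languages and a \textsc{Tower}-complete check. The length bounds are
optimal over every comb-free signature with a recursive sort. The
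language column concerns guarded programs without existential variables
over lists of symbols, with lists of numerals added in the last row.

The last row corrects~\cite{KJS}. Example~\ref{ex:four} refutes its
Lemma~1 and Theorem~1, which derive universal observability from
guardedness, and Theorem~\ref{th:dich} below refutes its Proposition~1,
on decidability of the check. The other rows identify the programs for
which the underlying idea works, and measure what it gives. Our
statements concern the definitions of~\cite{KJS}, not its
implementation, and we do not study its liveness check.

Section~\ref{sec:terms} fixes the notions of guardedness and width.
Section~\ref{sec:finite} treats finite width, and
Section~\ref{sec:combs} treats combs and proves the dichotomy.
Section~\ref{sec:related} discusses related work,
Section~\ref{sec:app} draws consequences for productivity checking, and
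Section~\ref{sec:concl} concludes. Proofs not given in the text are in
Appendix~A.

\section{Contraction Orderings on Sorted Terms}\label{sec:terms}

A \emph{signature} $\Sigma$ has finitely many sorts and finitely many
function symbols, each with a single type
$f:\tau_1\times\dots\times\tau_m\to\tau$. Constants are the case $m=0$.
Each variable has one sort. A \emph{program over} $\Sigma$ is a finite
set of well-sorted Horn clauses. It chooses its own predicate symbols,
each with a single type. With one sort, this is the untyped setting
of~\cite{KJS}. Queries need not be well-sorted unless we say so.

Terms and atoms are finite trees. We write $t(w)$ for the symbol at
position $w$, and $\depth(t)$ for the greatest length of a position. A
variable of a clause is \emph{existential} if it does not occur in the
head.

A \emph{rewriting derivation} is a sequence $A_0\to A_1\to\cdots$. Step
$i$ chooses a clause with head $H$, an atom $B$ of its body, and a
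substitution $\theta$ with $\theta(H)=A_{i-1}$ and $\theta(B)=A_i$ that
sends existential variables to distinct fresh variables. The
\emph{rewriting tree} for $A$ is the finitely branching and-or tree
whose branches are the derivations from $A$. A program $P$ is
\emph{universally observable} if all its rewriting trees are finite. We
write $h_P(n)$ for the supremum of the lengths of derivations from atoms
of depth at most $n$.

\begin{definition}[Recursive contraction, guarded loop~\cite{KJS}]
We write $t\triangleright t'$ if there is a leaf position $w$ of $t'$
such that $t$ and $t'$ carry the same symbols at all proper prefixes of
$w$, and the symbol $t'(w)$ occurs in $t$ strictly below $w$.

A \emph{loop} in a derivation is a pair $1\le i<j$ such that $A_i$ and
$A_j$ have the same predicate and steps $i$ and $j$ use the same clause.
It is \emph{guarded} if $A_i\triangleright A_j$. A derivation or tree is
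guarded if all its loops are. For a tree, this property is called $GC2$.
\end{definition}

To pass from trees to programs, \cite{KJS} starts from clause heads and
instantiates them by most general unifiers. We use two conditions that
do not depend on the details of this search. Given a finite derivation,
rename its clauses apart, and simultaneously unify the chosen body atom
of each with the head of the next by a most general unifier. The
resulting sequence of atoms is the \emph{most general version} of the
derivation. It depends only on the choices of clauses and body atoms.

\begin{lemma}[Most general versions]\label{lem:mgv}
The most general version of a finite rewriting derivation $D$ is a
well-sorted rewriting derivation, and $D$ is an instance of it.
\end{lemma}

\begin{definition}[Weakly and strongly guarded programs]
A program is \emph{weakly guarded} if the most general version of each
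of its finite derivations is guarded. It is \emph{strongly guarded} if
every derivation from a well-sorted atom is guarded.
\end{definition}

By Lemma~\ref{lem:mgv}, the strong condition implies the weak one. For
programs without existential variables, it also implies the property
$GC3$ of~\cite[Definitions 10 and 11]{KJS}. Indeed, $GC3$ fails only
when the search from a clause head meets an unguarded rewriting tree,
and all trees in that search have well-sorted roots. In particular,
$GC3(P_1)$ holds.

The \emph{sort graph} of $\Sigma$ has an edge $(f,i)$ from $\tau$ to
$\tau_i$ for each $f:\tau_1\times\dots\times\tau_m\to\tau$ and each
$1\le i\le m$. An edge is \emph{cyclic}, and a sort is
\emph{recursive}, if it lies on a cycle. A sort is \emph{deep} if it is
recursive or has a path to a recursive sort.

\begin{definition}[Comb, tip, width]
A function symbol $f$ is a \emph{comb} if, for some $i\ne j$, the edge
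$(f,i)$ is cyclic and the edge $(f,j)$ ends in a deep sort. A \emph{tip}
of a well-sorted atom is a position of recursive sort with no such
position strictly below it. The \emph{width} of a program is the
supremum of the number of tips of a well-sorted atom built from $\Sigma$
and the predicates of the program.
\end{definition}

\begin{example}[Widths]
The signature of \emph{numerals} has one sort and the symbols
$\mathtt 0$ and $\mathtt s$. A signature of \emph{symbol lists} has a
sort of symbols with finitely many constants, and a sort of lists with
$\mathtt{nil}$ and $\mathtt{cons}$. Neither has a comb, and each numeral
or symbol list has one tip. The constructors of binary trees and of
lists of numerals are combs. A list of $m$ numerals has $m+1$ tips.
\end{example}

A comb can be nested to give arbitrarily many tips. So no comb occurs in
a well-sorted atom of a program of finite width.

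\section{Finite Width: Bounds for Guarded Derivations}\label{sec:finite}

Put $F_0(x)=x+1$ and $F_{j+1}(x)=F_j^{x+1}(x)$, where superscripts
denote iteration. We use the following standard facts for $k\ge3$;
see~\cite{LW} and \cite[Section 2]{Schmitz}. The class $\E^k$ consists
of the functions computable in time $F_{k-1}^p(n)$ for some constant
$p$. It contains $F_{k-1}$ and the elementary functions, it is closed
under composition, and each of its members is bounded by some
$F_{k-1}^p$ applied to the largest argument. The class $\FF_k$ consists
of the problems decidable in time $F_k(p(n))$ for some $p\in\E^k$.
Completeness for $\FF_k$ refers to many-one reductions in $\E^k$. Every
problem in $\FF_k$ reduces to the language of a one-tape Turing machine
running in time $F_k(n)$.

\subsection*{Upper bounds}

A contraction shortens some branch, but we need a name for that branch
which stays valid from one atom to the next. The \emph{route} of a
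position is the list of non-cyclic edges on the path to it, preceded by
the predicate and the argument place in which the path begins. No edge
can repeat in a route, so a program has finitely many routes. Let
$\|A\|$ be the greatest length of a tip of $A$, or $0$ if there is none.

\begin{lemma}[Contractions shorten a tip]\label{lem:tips}
Let $A$ and $B$ be well-sorted atoms with the same predicate in which no
comb occurs, and let $\sigma$ be the number of sorts.
\begin{enumerate}
\item Distinct tips of $A$ have distinct routes.
\item If $A\triangleright B$, then some tip of $B$ has the same route as
a strictly longer tip of $A$.
\item $\|A\|\le\depth(A)\le\|A\|+\sigma$.
\end{enumerate}
\end{lemma}

By part 1, every program over a comb-free signature has finite width. By
part 2, a guarded derivation gives a sequence of coloured vectors in
$\Nat^k$ of the kind considered in Dickson's Lemma. Call such a sequence
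\emph{bad} if, whenever two vectors have the same colour, the later is
strictly smaller in some coordinate. Define
\[
N_0(c,r,m)=m+cr,\qquad N_d(c,r,m)=\varphi^r(m),
\]
where $\varphi(x)=N_{d-1}(c,drx,x+c)$ for $d\ge1$.

\begin{lemma}[Length of bad sequences]\label{lem:bad}
Let $v_0,\dots,v_{\ell-1}$ be a bad sequence in $\Nat^d$ with at most
$r$ colours, in which every entry of $v_i$ is less than $m+ci$. Then
$m+c\ell\le N_d(c,r,m)$. For fixed $c$ and $r$, the functions $N_0$ and
$N_1$ are linear in $m$. For each $d\ge2$ there is a constant $p$ with
$N_d(c,r,m)\le F_d^{pr}(\max(c,r,m))$.
\end{lemma}

Applying this lemma with $d=k$ would give a bound in $\E^{k+1}$, one
level too high. We apply it only to the atoms at which $\|A_i\|$ sets a
new record. The tip that sets the record cannot be the one that
contracts, so one dimension can be discarded.

\begin{theorem}[Guarded derivations of finite width]\label{th:upper}
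Let $P$ have finite width $k$. There is a function $b$ such that every
guarded derivation from a well-sorted atom of depth at most $n$ has
length at most $b(n)$. For $k=0,1,2$ it is $O(1)$, $O(n)$, $O(n^2)$
respectively, and for $k\ge3$ it belongs to $\E^k$. If $P$ is weakly
guarded, then $h_P\le b$, and so $P$ is universally observable.
\end{theorem}

\subsection*{Lower bounds}

The matching programs use their arguments as stacks. Let $z$ be a
non-empty closed walk in the sort graph that starts at $\nu$. A term of
sort $\nu$ is \emph{$z$-periodic} if one can follow the edges
$zzz\cdots$ from its root until a leaf is reached. That path is its
\emph{spine}. A \emph{$z$-letter} is a context whose path to the hole is
$z$. Applying a letter preserves and reflects periodicity, and lengthens
the spine by $|z|$. Two further facts are immediate from the
definitions.

\begin{enumerate}
\item[(P1)] A well-sorted term that has a $z$-periodic instance is
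$z$-periodic.
\item[(P2)] If $t,t'$ are $z$-periodic, their spines end in the same
symbol, and the spine of $t$ is longer, then $t\triangleright t'$.
\end{enumerate}

Over numerals the letter is $\mathtt s(\square)$, over symbol lists the
letters are $\mathtt{cons}(a,\square)$, and every numeral or list is
periodic. In a general signature we fill the places off the path to the
hole with variables, called \emph{parameters}. Parameters are added as
arguments to every atom of every clause, so they keep their values along
a derivation. We omit them from the notation.

A \emph{stack clause} has the form
$p(u_1X_1,\dots,u_kX_k)\gets q(v_1X_1,\dots,v_kX_k)$, where the $X_i$
are distinct and the $u_i,v_i$ are words of $z$-letters. Its
\emph{effect} is the vector $(|v_i|-|u_i|)_i$. A program with at most
one atom in each body has a \emph{call graph}, with predicates as nodes
and clauses as edges. It is \emph{descending} if every clause on a cycle
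is a stack clause and every non-empty closed walk has negative total
effect in some coordinate.

\begin{lemma}[Descending programs are guarded]\label{lem:desc}
Over numerals or symbol lists, a descending program is strongly guarded.
Over any signature, a descending program that consists of stack clauses
with a single letter is weakly guarded.
\end{lemma}

\begin{theorem}[The bounds are optimal]\label{th:lower}
Let $\Sigma$ be comb-free and have a recursive sort. Over $\Sigma$ there
are weakly guarded programs of widths $1$ and $2$ with
$h_P(n)=\Theta(n)$ and $h_P(n)=\Theta(n^2)$ respectively. For each
$k\ge3$ and $f\in\E^k$ there is one of width $k$ with $h_P(n)\ge f(n)$
for all $n\ge1$. These programs have no existential variables, and over
numerals they are strongly guarded.
\end{theorem}

The stacks that build a large number can afterwards serve as a clock and
a tape. Say that $P$ \emph{accepts} the language of words
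$w\in\{0,1\}^*$ with $P\vdash\mathtt{acc}(w)$, where $w$ is written as a
symbol list.

\begin{theorem}[Width $k$ captures $\E^k$]\label{th:lang}
For $k\ge3$ and $L\subseteq\{0,1\}^*$, the following are equivalent,
where programs are over symbol lists and have no existential variables.
\begin{enumerate}
\item The characteristic function of $L$ is in $\E^k$.
\item A strongly guarded program of width $k$ accepts $L$.
\item A weakly guarded program of width at most $k$ accepts $L$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Complexity of $GC2$]\label{th:gc2}
Fix $k\ge3$. Given a signature, a program of width at most $k$ and a
well-sorted atom, deciding whether the rewriting tree is guarded is
$\FF_k$-complete.
\end{theorem}

\section{Combs: Guarded Twins of Arbitrary Programs}\label{sec:combs}

We now show that the mechanism of Example~\ref{ex:four} works with any
comb and can be attached to any program. Let $f$ be a comb with result
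sort $\lambda$, witnessed by the places $i$ and $j$. Choose a cycle $z$
from $\lambda$ that starts with $(f,i)$, a path that starts with $(f,j)$
and ends in a recursive sort $\nu$, and a cycle $y$ from $\nu$.

Write $x\cdot t$ for the context of sort $\lambda$ that has $t$ at the
end of $z$, has $x$ at the end of the chosen path, and has parameters
elsewhere. Write $s(\square)$ for the $y$-letter with parameters off its
path. For every $x$, the context $x\cdot\square$ is a $z$-letter. For
lists of numerals, $x\cdot t$ is $[x|t]$ and $s$ is the successor.

\begin{definition}[Twin of a program]\label{df:twin}
Let $Q$ be a program over $\Sigma$. Its \emph{twin} $\tw Q$ has
predicates $p^0,p^1$ for each predicate $p$ of $Q$, with three extra
arguments of sorts $\nu,\lambda,\lambda$. For each $p$ and
$e\in\{0,1\}$ it has the \emph{waiting clause}
\[
p^e(\bar Y;X,R,X\cdot T)\gets p^e(\bar Y;X,R,T).
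\]
For each clause $p(\bar t)\gets q_1(\bar t_1),\dots,q_m(\bar t_m)$ of
$Q$ and each $e$ it has the \emph{working clause}
\[
p^e(\bar t;X,R,s(X)\cdot T)\gets
q_1^{1-e}(\bar t_1;X,X\cdot R,R),\dots,
q_m^{1-e}(\bar t_m;X,X\cdot R,R).
\]
Here $X,R,T$ and the parameters do not occur in $Q$. For $A=p(\bar t)$
put $\tw A=p^0(\bar t;X,s(X)\cdot V,s(X)\cdot V)$, with fresh variables
for $X$, $V$ and the parameters.
\end{definition}

The program $P_1$ is the twin of $\mathtt p\gets\mathtt p$, with $X$
fixed to $\mathtt 0$.

\begin{theorem}[Every program has a guarded twin]\label{th:twin}
Let $\Sigma$ have a comb, and let $Q$ be a program over $\Sigma$.
\begin{enumerate}
\item $\tw Q$ is weakly guarded. It is strongly guarded if all terms of
sort $\lambda$ are $z$-periodic and all terms of sort $\nu$ are
$y$-periodic.
\item The rewriting tree of $\tw Q$ for $\tw A$ is guarded. Apart from
superscripts and extra arguments, it is the tree of $Q$ for $A$ with a
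finite chain of waiting steps inserted at each atom.
\item $\tw Q$ is universally observable if and only if $Q$ is.
\end{enumerate}
\end{theorem}

The periodicity condition holds for lists of numerals. It also holds
with one sort, one binary symbol $f$ and any constants, taking $z=(f,2)$
and $y=(f,1)$. In that untyped case \emph{every} rewriting tree of
$\tw Q$ is guarded. Moreover, in the most general derivations of any
twin, each loop is guarded by a contraction to a variable. So forbidding
contractions to constants would not repair the check.

\begin{corollary}[Languages with a comb]\label{cor:re}
Over symbol lists together with lists of numerals, strongly guarded
programs without existential variables accept exactly the recursively
enumerable languages.
\end{corollary}

\begin{lemma}[$GC2$ is undecidable with a comb]\label{lem:undec}
If $\Sigma$ has a comb, then $GC2$ for programs over $\Sigma$ and
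well-sorted atoms is $\Pi^0_1$-complete.
\end{lemma}

We can now say exactly over which signatures contraction works.

\begin{theorem}[Dichotomy for contraction checks]\label{th:dich}
For a signature $\Sigma$, the following are equivalent.
\begin{enumerate}
\item $\Sigma$ has no comb.
\item For every program over $\Sigma$, every guarded rewriting tree with
a well-sorted root is finite.
\item Every weakly guarded program over $\Sigma$ is universally
observable.
\item $GC2$ is decidable for programs over $\Sigma$ and well-sorted
atoms.
\end{enumerate}
\end{theorem}
\noindent
{\sc Proof:} Without a comb, all programs have finite width by
Lemma~\ref{lem:tips}, so Theorem~\ref{th:upper} gives 2 and 3. Given 2,
breadth-first search either exhausts the tree or finds an unguarded
loop, which gives 4. With a comb, the twin of $\mathtt p\gets\mathtt p$
refutes 2 and 3 by Theorem~\ref{th:twin}, and Lemma~\ref{lem:undec}
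refutes 4. \qed

\section{Related Work: Length Bounds and Termination Checking}
\label{sec:related}

Recursive contraction, rewriting trees and the checks $GC2$ and $GC3$
are due to~\cite{KJS}. We know of no earlier bound on the length of
guarded derivations, and of no earlier classification of signatures for
this check. Fu and Komendantskaya~\cite{FK} add an argument to a program
in order to make its rewriting terminate. Twins also add arguments, but
they leave termination unchanged and make the program pass the check.

Proving termination by finding a decrease in every loop is well
established, both for logic programs~\cite{CT,DLSS} and as the
size-change principle~\cite{LJB}. Those methods use a well-founded
measure fixed in advance. The computational strength of size-change
termination is studied in~\cite{BA}, and that of disjunctive termination
arguments in~\cite{FFSS,SY}. A contraction may use a new position for
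every pair of calls. Lemma~\ref{lem:tips} recovers finitely many
measures when there is no comb, and Theorem~\ref{th:twin} shows that
this is otherwise impossible.

Lemma~\ref{lem:bad} is a variant of the decomposition of bad sequences
by Figueira, Figueira, Schmitz and Schnoebelen~\cite{FFSS}. We prove it
because we need its dependence on the number of colours. For linearly
controlled bad sequences in $\Nat^k$, their tight bound lies in
$\E^{k+1}$. Our bound is one level lower because each atom is controlled
by its predecessor, and not just by its index. A saving of this kind is
known for finite reachability sets of vector addition
systems~\cite{HRHY}. The counter programs in the proof of
Theorem~\ref{th:lower} are the familiar weak computers of fast-growing
functions, which go back to Mayr and Meyer~\cite{MM}; see~\cite{KLV} for
their role in termination complexity.

Meyer and Ritchie~\cite{MR} and Kristiansen and Niggl~\cite{KN}
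characterise Grzegorczyk classes by the nesting of loops in imperative
programs. In Theorem~\ref{th:lang} the level is read from the types of
the predicates. The clauses may have any control structure and may copy
and compare their arguments.

\section{Applications to Productivity Checking}\label{sec:app}

\noindent(1) \emph{Untyped programs.} The last sentence of
Theorem~\ref{th:upper} covers ill-sorted queries. So weak guardedness of
an untyped program implies universal observability as soon as the
program admits some assignment of sorts of finite width. Types for logic
programs can be inferred automatically~\cite{BGH}, and combs are found
by reachability in the sort graph. Streams of bits are covered. Streams
of numerals, including the running example $\mathtt{from}$
of~\cite{KJS}, need a further argument.

\medskip\noindent(2) \emph{The rate of production.} Komendantskaya and
Li~\cite{KL} combine termination of rewriting with the absence of
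existential variables to obtain productive derivations. Width tells us
how long the observer has to wait.

\begin{corollary}[Waiting time]\label{cor:wait}
Let $P$ be weakly guarded, of finite width $k\ge3$, and without
existential variables. There is $g\in\E^k$ such that any SLD-derivation
of more than $g(n)$ steps from an atom $A$ instantiates $A$ to an atom
of depth greater than $n$. No single function in $\E^k$, and no smaller
Grzegorczyk class, suffices for all such programs.
\end{corollary}

\noindent(3) \emph{The limits of finite observation.} Finite width makes
guardedness sufficient for universal observability. It does not make
guardedness of a whole program decidable.

\begin{proposition}[No complete and sound checker at width 4]
\label{prop:four}
Consider programs of width $4$ over numerals, without existential
variables. No algorithm that always terminates accepts all strongly
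guarded such programs and only universally observable ones.
\end{proposition}

Since $GC3$ holds for all these strongly guarded programs, it cannot be
both decidable and sound even here. A correct checker has to reject some
programs whose loops are all guarded.

\section{Conclusions}\label{sec:concl}

The guarantee given by recursive contraction is determined by the shape
of the data. Over a signature with a comb, every program has a weakly
guarded twin, so guardedness says nothing about termination. Over any
other signature it implies termination of rewriting, and the width of a
program gives the optimal bound on its derivations. From width 3 on, the
levels are those of the Grzegorczyk hierarchy.

We have not determined the languages accepted at widths 1 and 2, the
exact complexity of $GC2$ at those widths, or the least width at which
guardedness of programs becomes undecidable.

\section*{Appendix A. Proofs}

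\subsection*{Proof of Lemma~\ref{lem:mgv}: Most general versions}

The substitutions used in $D$ solve the equations between body atoms and
heads. So a most general unifier exists, and $D$ is an instance of the
sequence it defines. The equations are well-sorted. Decomposition and
variable elimination preserve this, so the unifier is well-sorted too.
It sends the existential variables of a step to terms whose instances in
$D$ are distinct fresh variables. These terms must themselves be
distinct variables that occur in no earlier atom. \qed

\subsection*{Proof of Lemma~\ref{lem:tips}: Contractions shorten a tip}

1. Neither of two distinct tips is a prefix of the other. Let $v$ be
their longest common prefix. If $v$ is the root, the routes begin with
different argument places. Otherwise the paths leave $v$ by edges
$(f,i)$ and $(f,j)$ with $i\ne j$, both ending in deep sorts. As $f$ is
not a comb, neither edge is cyclic. So the routes agree up to $v$ and
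then continue with different edges.

2. Let $w$ witness the contraction, and let the leaf symbol $B(w)$ occur
in $A$ at $wu$, with $u$ non-empty. The symbols above $w$ agree, so $w$
has the same route and the same sort $\tau$ in both atoms. The symbol
$B(w)$ has only one sort, so $wu$ also has sort $\tau$. The edges from
$w$ to $wu$ thus form a closed walk. Hence $\tau$ is recursive, and $wu$
has the same route as $w$. Leaves of recursive sort are tips, so $w$ is
a tip of $B$ and $wu$ a tip of $A$.

3. The first inequality is clear. On a longest branch, let $v$ be the
last position of recursive sort, or the root if there is none. Then
$|v|\le\|A\|$. The positions after $v$ have non-recursive sorts, which
are therefore distinct. So there are at most $\sigma$ of them. \qed

\subsection*{Proof of Lemma~\ref{lem:bad}: Length of bad sequences}

By induction on $d$, each $N_d$ is monotone and $N_d(c,r,m)\ge m$. So
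each $\varphi$ is monotone and satisfies $\varphi(x)\ge x$.

We prove the inequality by induction on $d$. For $d=0$ no colour can
repeat, so $\ell\le r$. For $d\ge1$, cut the sequence before the first
occurrence of each colour. This gives at most $r$ blocks. Consider a
block that starts at index $i$, and put $x=m+ci$. Let $v$ be a later
vector in the block, of colour $\gamma$. The first vector of colour
$\gamma$ has index at most $i$, so all its entries are less than $x$. By
badness, $v(j)<x$ for some coordinate $j$. Give $v$ the new colour
$(\gamma,j,v(j))$ and delete its $j$th coordinate.

Two vectors with the same new colour agree on the deleted coordinate, so
the new sequence is bad. It lies in $\Nat^{d-1}$, has at most $drx$
colours, and its vector with index $i'\ge0$ has entries less than
$(x+c)+ci'$. If it has $\ell'$ vectors, the induction hypothesis gives
\[
m+c(i+1+\ell')=(x+c)+c\ell'\le\varphi(x).
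\]
So passing one block changes the quantity $m+ci$ from $x$ to at most
$\varphi(x)$. After all blocks, $m+c\ell\le\varphi^r(m)$.

For $d=1$ we have $\varphi(x)=(1+cr)x+c$. Hence $N_1$ is linear in $m$
for fixed $c,r$, and is elementary in all three arguments. Now let
$d\ge2$, and suppose that $N_{d-1}$ is bounded by a function in
$\E^{d+1}$, as is the case for $d=2$. Then
$\varphi(x)\le F_d^p(\max(c,r,x))$ for a constant $p$. Iterating,
\[
N_d(c,r,m)\le F_d^{pr}(\max(c,r,m))\le F_{d+1}(\max(c,pr,m)).
\]
The last function is in $\E^{d+2}$, so the induction continues. \qed

\subsection*{Proof of Theorem~\ref{th:upper}: Guarded derivations of
finite width}

Let $A_0\to\dots\to A_\ell$ be guarded, with $A_0$ well-sorted and of
depth at most $n$. All the $A_i$ are well-sorted and contain no comb.
Let $\delta$ be the greatest depth of a body atom of $P$, and put
$c=\delta+\sigma$. A step increases depth by at most $\delta$, so
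Lemma~\ref{lem:tips}(3) gives
\begin{equation}\label{eq:step}
\|A_{i+1}\|\le\|A_i\|+c.
\end{equation}

For $i\ge1$, colour $A_i$ by the clause used in step $i$, by its
predicate, and by the set of routes of its tips. Let $r\ge1$ bound the
number of possible colours. Fix an order on routes. Let $v_i\in\Nat^k$
list the lengths of the tips of $A_i$ in that order, padded with zeros.
Two atoms of the same colour form a loop. By Lemma~\ref{lem:tips}(1,2),
the sequence $v_1,\dots,v_\ell$ is therefore bad. In particular, vectors
of the same colour are distinct. With $M=\max_i\|A_i\|$ we get
\[
\ell\le r(M+1)^k.
\]
This settles $k=0$. Assume $k\ge1$.

Call $i\ge1$ a \emph{record} if $\|A_i\|>\|A_j\|$ for all $j<i$. Number
the records $0,1,\dots,\ell'-1$. By (\ref{eq:step}), record number $t$
has norm at most $n+c(t+1)$, and $M\le n+c\ell'$. For each record $i$,
choose a coordinate at which $v_i$ equals $\|A_i\|$. Add that coordinate
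to the colour and delete it from the vector.

Suppose that records $i<j$ have the same new colour. Then $v_j$ is
strictly larger than $v_i$ in the deleted coordinate. So the coordinate
in which it is smaller has not been deleted. The records thus form a bad
sequence in $\Nat^{k-1}$ with at most $kr$ colours. Lemma~\ref{lem:bad},
with $m=n+c+1$, gives $M\le N_{k-1}(c,kr,n+c+1)$. Hence
\[
\ell\le r\bigl(N_{k-1}(c,kr,n+c+1)+1\bigr)^k.
\]
This is $O(n)$ for $k=1$ and $O(n^2)$ for $k=2$. For $k\ge3$, a
polynomial is bounded by a fixed iterate of $F_{k-1}$. So
Lemma~\ref{lem:bad} gives
\begin{equation}\label{eq:uniform}
\ell\le F_{k-1}^{qr}(n+c+r),
\end{equation}
where $q$ depends only on $k$. For fixed $P$, this bound is in $\E^k$.

Finally, let $P$ be weakly guarded, and take a finite derivation from
any atom of depth at most $n$. By Lemma~\ref{lem:mgv}, its most general
version is a well-sorted derivation of the same length, from an atom of
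depth at most $n$. It is guarded, so the bound applies. Rewriting trees
are finitely branching, and hence finite. \qed

\subsection*{Proof of Lemma~\ref{lem:desc}: Descending programs are
guarded}

A stack clause preserves the periodicity of each stack and the last
symbol of its spine. The steps of a loop form a closed walk in the call
graph, so they use only stack clauses and shorten some stack. If the
stacks are periodic, (P2) shows that the loop is guarded. This proves
the first claim, since all numerals and symbol lists are periodic.

For the second claim, let $S$ be the letter. Any finite walk in the call
graph from $p$ is followed by a derivation from
$p(S^NX_1,\dots,S^NX_k)$, for large enough $N$. The most general
derivation along that walk has this one as an instance. By (P1) its
stacks are periodic, and the first argument applies. \qed

\subsection*{Proof of Theorem~\ref{th:lower}: The bounds are optimal}

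Choose a recursive sort $\nu$ that is reachable from every recursive
sort reachable from it. In a term of sort $\nu$, the path to any tip
uses only cyclic edges. By Lemma~\ref{lem:tips}(1), the term has exactly
one tip. Let $z$ be a cycle from $\nu$, and $S$ the $z$-letter with
parameters off its path. As there is no comb, the sorts of the
parameters are not deep. So a program with $k$ stacks has width $k$. By
Lemma~\ref{lem:desc} it suffices to find descending programs with the
letter $S$ and long derivations.

For $k=1$, take $p(SX)\gets p(X)$. For $k=2$, take
\[
\begin{array}{ll}
p(SX,Y)\gets p(X,SY)\qquad& p(X,Y)\gets q(X,Y)\\
q(X,SY)\gets q(SX,Y)& q(SX,Y)\gets p(X,Y).
\end{array}
\]
A closed walk that uses the last clause lowers the sum of the stack
heights. Any other closed walk repeats just one of the two clauses on
the left. So the program is descending. It leads from $p(S^nX,Y)$ to
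$p(S^{n-1}X,Y)$ in $2n+2$ steps, which gives derivations of length
$\Omega(n^2)$. The upper bounds come from Theorem~\ref{th:upper}.

For $k\ge3$, number the stacks $0,\dots,k-1$. Let $\inc_i$ push $S$ on
stack $i$, and let $\dec_i$ pop it. With a star for repetition any
number of times, define
\begin{align*}
W_1&=(\dec_0;\inc_1;\inc_1)^*;\ (\dec_1;\inc_0)^*;\ \inc_0,\\
W_{j+1}&=(\dec_0;\inc_1;\inc_{j+1})^*;\ (\dec_1;\inc_0)^*;\ W_j;\
(\dec_{j+1};W_j)^*.
\end{align*}
The expression $W_j$ uses only stacks $0,\dots,j$. By induction, it has
a run from heights $(n,0,\dots,0)$ to $(F_j(n),0,\dots,0)$. For
$W_{j+1}$, the first two repetitions copy $n$ to stack $j+1$, after
which $W_j$ is run $n+1$ times.

Translate such an expression into its flow graph, with one predicate for
each program point and one stack clause for each edge. Each repetition
has its own entry point, an exit edge from that point, and a back edge
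to it from the end of its body. Edges that are not instructions have
effect zero. A non-empty closed walk takes some back edge. Choose an
outermost repetition whose back edge it takes. The walk stays inside
that repetition, since re-entering it would need the back edge of an
enclosing one. It also executes the first instruction of the body. In
every repetition above, that instruction pops a stack on which the body
never pushes. So the program is descending.

The same argument applies to $r$ copies of $W_{k-1}$ in sequence,
followed by $\dec_0^*$. This program has a derivation of length at least
$F_{k-1}^r(m)$ from an atom of depth at most $|z|m+1$. Given $n\ge1$,
take $m=\lfloor(n-1)/|z|\rfloor$, so that $n\le|z|(m+1)$. For
$f\in\E^k$ and a large enough constant $r$, we then have
$f(n)\le F_{k-1}^r(m)\le h_P(n)$. \qed

\subsection*{Proof of Theorem~\ref{th:lang}: Width $k$ captures $\E^k$}

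Statement 2 implies 3. Assume 3. With no existential variables, the
rewriting tree for $\mathtt{acc}(w)$ is ground. So
$P\vdash\mathtt{acc}(w)$ exactly when this and-or tree contains a finite
proof. By Theorem~\ref{th:upper}, its height $h$ is bounded by a
function of $|w|$ in $\E^k$. Its atoms have depth $O(|w|+h)$. It can
thus be built and evaluated in time elementary in $|w|+h$, which gives 1.

Assume 1. Take a deterministic one-tape machine $M$ that decides the
reversal of $L$ in time $F_{k-1}^r(n)$. As symbols use those of $M$, a
bottom marker $\bot$ and a tally $\bullet$. The program has $k$ stacks
and three phases.

The first phase moves the input to stack 2 and counts its length on
stack 0. For $a\in\{0,1\}$ its clauses are
\begin{align*}
\mathtt{acc}(W)&\gets\mathtt{read}([\bot],W,[\bot],\dots,[\bot]),\\
\mathtt{read}(X_0,[a|X_1],X_2,\dots)&\gets
\mathtt{read}([\bullet|X_0],X_1,[a|X_2],\dots),\\
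\mathtt{read}(X_0,\mathtt{nil},X_2,\dots)&\gets
\mathtt{start}(X_0,[\bot],X_2,\dots).
\end{align*}

The second phase, entered at $\mathtt{start}$, consists of $r$ copies of
$W_{k-1}$ with the letter $[\bullet|\square]$. It only pushes and pops
tallies, so it leaves the data beneath them intact. It may be left only
when the top of stack 1 is $\bot$ and the top of stack 2 is $0$, $1$ or
$\bot$. At that point stacks 1 and 2 hold an empty word and the reversed
input. Some run arrives there with $F_{k-1}^r(|w|)$ tallies on stack 0.

The third phase simulates $M$, with one predicate for each state. Stack
1 holds the tape to the left of the head, and stack 2 holds the rest.
The marker $\bot$ is read as a blank and is never removed. Each move is
one stack clause, which also pops a tally from stack 0. The accepting
state has a fact.

Every run of the third phase follows the computation of $M$, and some
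run has enough tallies to finish it. So the program accepts $L$. A
closed walk stays in one phase. In the first it shortens stack 1, in the
third it shortens stack 0, and the second was treated in the previous
proof. The program is thus descending, and Lemma~\ref{lem:desc} gives 2.
\qed

\subsection*{Proof of Theorem~\ref{th:gc2}: Complexity of $GC2$}

Search the tree breadth-first, and stop when it is exhausted or an
unguarded loop appears. By (\ref{eq:uniform}), the search goes at most
one level beyond $F_{k-1}^{qr}(n+c+r)$. Its time is elementary in that
bound and the input size. The numbers $n,c,r$ are bounded by elementary
functions of the input size. The time is therefore at most
$F_{k-1}^{e}(e)\le F_k(e)$, for some $e$ elementary in the input size.
So the problem is in $\FF_k$.

For hardness, let $M$ run in time $F_k(n)=F_{k-1}^{n+1}(n)$. Given an
input of length $n$, build the program of the previous proof with $n+1$
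copies of $W_{k-1}$, and let $w$ be the reversed input. Replace the
accepting fact by a clause with body $\mathtt{spin}$, a new nullary
predicate, and add $\mathtt{spin}\gets\mathtt{spin}$. Loops on other
predicates are guarded as before. If $\mathtt{spin}$ is reached, it
gives an unguarded loop. So the tree for $\mathtt{acc}(w)$ is unguarded
exactly when $M$ accepts its input. Since $\FF_k$ is closed under
complement, hardness follows. \qed

\subsection*{Proof of Theorem~\ref{th:twin}: Every program has a guarded
twin}

Along a derivation of $\tw Q$, the first extra argument keeps a fixed
value $x$, and the parameters keep theirs. Let $R_i$ and $T_i$ be the
other extra arguments of $A_i$. We write $x^a\cdot t$ for $a$
applications of $x\cdot\square$ to $t$.

\emph{Claim. If $x$ is $y$-periodic and all $T_i$ are $z$-periodic, then
the derivation is guarded.}

Let $i<j$, and let $A_i$ and $A_j$ have the same predicate. Each working
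step changes the superscript, so the number of working steps between
them is even, say $2m$. If $m=0$, then $T_i=x^{j-i}\cdot T_j$, and (P2)
gives $A_i\triangleright A_j$.

Let $m\ge1$. Waiting steps do not change $R$, so the first working step
after $A_i$ puts $R_i$ in the last argument. Some number $l\ge0$ of
waiting steps follow, and then the second working step. Hence, for some
$t$,
\[
R_i=x^l\cdot s(x)\cdot t,\qquad
R_j=x^{2m}\cdot R_i=x^{l+2m}\cdot s(x)\cdot t.
\]
Consider the position of the $(l+1)$st entry of these two lists. The
symbols above it agree. It holds $s(x)$ in $R_i$ and $x$ in $R_j$. By
(P2), $s(x)\triangleright x$, so $A_i\triangleright A_j$. This proves
the claim.

1. The statement on strong guardedness follows at once. For weak
guardedness, let $D$ be any finite derivation. Write $R_0$ as
$e_1\cdot\ldots\cdot e_a\cdot t$, with all $e_i\in\{x,s(x)\}$ and $a$
maximal, and do the same for $T_0$. In the first atom, replace $x$ and
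the parameter values by fresh variables, writing $X$ for the one that
replaces $x$. Replace $R_0$ and $T_0$ by the same two words over
$\{X,s(X)\}$, each followed by a fresh variable. Leave the original
arguments of $Q$ as they are.

As $x\ne s(x)$, whether the extra arguments allow a waiting or a working
step depends only on these words. Both kinds of step change the words in
the same way before and after the replacement. So the new atom has a
derivation $D'$ with the same choices as $D$. In $D'$, the first extra
argument is a variable and the others are $z$-periodic. The most general
version of $D$ is also that of $D'$, so by (P1) it has the same
properties. By the claim it is guarded. Its spines end in variables, so
the contractions found are contractions to variables.

2. In every atom reached from $\tw A$, the extra arguments are $X$,
$X^a\cdot s(X)\cdot V$ and $X^b\cdot s(X)\cdot V$ for some $a,b$. So the
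claim applies. If $b>0$, only the waiting clause matches, and it lowers
$b$. If $b=0$, the matching clauses are exactly the working clauses that
come from matching clauses of $Q$. This gives the stated form of the
tree.

3. If $Q$ has an infinite rewriting tree, so does $\tw Q$, by part 2.
Conversely, each waiting step shrinks the last argument. So an infinite
derivation of $\tw Q$ has infinitely many working steps. Erasing waiting
steps, superscripts and extra arguments leaves an infinite derivation of
$Q$. \qed

\subsection*{Proof of Corollary~\ref{cor:re}: Languages with a comb}

Provability is recursively enumerable. Conversely, the first and third
phases in the proof of Theorem~\ref{th:lang}, without tallies, give a
program $Q$ without existential variables for any recursively enumerable
language. Form $\tw Q$ using lists of numerals, and add
\[
\mathtt{acc}(W)\gets
\mathtt{acc}^0(W;\mathtt 0,[\mathtt{s(0)}],[\mathtt{s(0)}]).
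\]
The new predicate $\mathtt{acc}$ occurs in no body, so the program is
still strongly guarded. The proof of Theorem~\ref{th:twin}(2) applies
with $\mathtt 0$ for $X$ and $\mathtt{nil}$ for $V$. It shows that the
accepted language is unchanged. \qed

\subsection*{Proof of Lemma~\ref{lem:undec}: $GC2$ is undecidable with a
comb}

An unguarded loop is a finite witness, so $GC2$ is in $\Pi^0_1$. For
hardness, recall that halting of a deterministic two-counter machine $M$
from zero counters is $\Sigma^0_1$-complete~\cite{Minsky}.

Let $Q$ have a predicate $q(Z,Y_1,Y_2)$ for each state of $M$, with
arguments of sort $\nu$. A counter value $a$ is represented by $s^a(Z)$.
An increment applies $s$ in the body, a decrement matches $s(Y_i)$ in
the head, and a zero test repeats $Z$ in the head. From $A=q_0(Z,Z,Z)$,
where $q_0$ is the initial state, the unique maximal derivation is the
run of $M$.

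Let $h$ be the halting state. Extend $\tw Q$ by
$\mathtt{spin}\gets\mathtt{spin}$ and by clauses
$h^e(\bar Y)\gets\mathtt{spin}$ for $e\in\{0,1\}$, where $\bar Y$
consists of distinct variables. By Theorem~\ref{th:twin}(2), the tree
for $\tw A$ is guarded if $M$ does not halt. If $M$ halts, it contains
an unguarded loop on $\mathtt{spin}$. \qed

\subsection*{Proof of Corollary~\ref{cor:wait}: Waiting time}

Let each body have at most $\beta$ atoms. Take a finite SLD-derivation
from $A$, with computed substitution $\theta$, and apply $\theta$ to all
its selected atoms. They form a tree with root $\theta(A)$, with one
node for each step and at most $\beta$ children at each node. There are
no existential variables, so each edge is a rewriting step. If
$\depth(\theta(A))\le n$, the tree has height at most $b(n)$, for $b$ as
in Theorem~\ref{th:upper}. It thus has at most $g(n)=(\beta+1)^{b(n)}$
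nodes, and $g\in\E^k$.

The derivations in Theorem~\ref{th:lower} are also SLD-derivations, and
they do not instantiate their query. So for each $f\in\E^k$ some program
requires $g>f$. Taking $f=F_{k-1}$ excludes the smaller classes. \qed

\subsection*{Proof of Proposition~\ref{prop:four}: No complete and sound
checker at width 4}

Let $M$ be a deterministic two-counter machine with initial state $q_0$
and halting state $h$. For each state $q$ and $e\in\{0,1\}$, use a
predicate $q^e(Y_1,Y_2,T,B)$. Each transition of $M$ gives, for each
$e$, a clause that acts on the numerals $Y_1,Y_2$, removes one
$\mathtt s$ from the third argument, and keeps $B$ and $e$. Add the
\emph{restart} clauses
\[
h^e(Y_1,Y_2,T,B)\gets q_0^{1-e}(\mathtt 0,\mathtt 0,B,B).
\]

Suppose that $M$ does not halt from zero counters. After a restart, a
derivation follows the run of $M$, so it never restarts again. The
superscripts before and after a restart differ, so no loop contains one.
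In every loop the third argument therefore contracts, and the program is
strongly guarded.

Suppose instead that $M$ halts in $t$ steps. Then
$q_0^0(\mathtt 0,\mathtt 0,\mathtt s^t(\mathtt 0),\mathtt s^t(\mathtt
0))$ has an infinite derivation, so the program is not universally
observable. An algorithm as in the statement would thus decide whether
$M$ halts. \qed

\end{document}
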